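\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\agents}{\mathcal{A}}
\newcommand{\START}{\mathrm{START}}
\newcommand{\TICK}{\mathrm{TICK}}
\newcommand{\recv}{\mathrm{recv}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Ag}{\mathrm{Ag}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\start}{\overline{\mathit{start}}}
\newcommand{\fire}{\overline{\mathit{fire}}}
\newcommand{\correct}{\mathit{correct}}
\newcommand{\EH}{E^{\Diamond H}}
\newcommand{\CH}{C^{\Diamond H}}
\newcommand{\pre}{\sqsubseteq}
\newcommand{\cut}{{\upharpoonright}}
\newcommand{\link}[1]{\xrightarrow{#1}}

\title{Hold Your Fire!\\[2mm]
\large Deciding When Asynchronous Byzantine Rebels May Fire under Full Information}
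\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fruzsa, Kuznets, and Schmid identified the state of knowledge that is necessary and sufficient for firing in their Firing Rebels with Relay (FRR) problem: the belief that START occurred and that this is eventual common hope. The condition is a greatest fixed point over all infinite runs, and they left open which communication structures and optimal protocols correspond to it. We answer both questions for asynchronous message passing without signatures, with up to $f<n$ byzantine agents and any fixed directed graph of live channels. Under full information, the condition holds exactly when the agent's history has no \emph{obstruction}, a combinatorial object assembled from the reports in that history. This makes the condition decidable for all $n$, $f$, and graphs. The resulting protocol solves FRR whenever any deterministic protocol does, and it fires no later than any such protocol in every pair of corresponding runs. We also show that, under full information, eventual mutual hope of START implies eventual common hope if and only if the graph satisfies the 3-reach condition. For complete graphs with $n\ge 3f+1$, deciding whether to fire is coNP-complete.
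\end{abstract}

\section{Motivation and Background}\label{sec:intro}

The TARK 2021 paper ``Fire!'' by Fruzsa, Kuznets, and Schmid~\cite{FKS} gives an epistemic account of \emph{Firing Rebels with Relay} (FRR), a stripped-down form of the broadcast primitive of Srikanth and Toueg~\cite{ST}. There are $n$ asynchronous agents, up to $f$ of which may become byzantine. A correct agent may fire only if a correct agent has observed the event $\START$ (Unforgeability). Once a correct agent fires, all correct agents must follow (Relay). They must also fire if $2f+1$ agents come to believe that $\START$ was observed (Correctness).

The main result of~\cite{FKS} is that
\begin{equation}\label{eq:trigger}
B_i\bigl(\start\wedge\CH\start\bigr)
\end{equation}
is the right trigger for agent~$i$, where $B_i$ is belief and $\CH$ is \emph{eventual common hope}. Unforgeability and Relay forbid firing without~\eqref{eq:trigger}, and firing upon~\eqref{eq:trigger} guarantees both. Their Lifting Lemma adds that, in a system solving FRR with $n\ge3f+1$, eventual \emph{mutual} hope $\EH\start$ already implies $\CH\start$.

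These results do not tell an agent how to recognize~\eqref{eq:trigger}. Eventual common hope is a greatest fixed point over uncountably many infinite runs, and fixed points of this type need not equal the conjunction of their finite approximations~\cite{HM}. Even a single level of eventual hope quantifies over everything the faulty agents may say in the future. Accordingly, \cite{FKS} ends by asking for necessary and sufficient communication structures and for optimal protocols.

In this paper, we replace~\eqref{eq:trigger} by a decidable property of the agent's local history. A \emph{scenario} names the correct agents and assigns mutually consistent histories to them. An agent must hold its fire if it can pass from a scenario that explains its history, through a suitable chain of scenarios, to one in which no correct agent observed $\START$. It must also hold its fire if such a chain can go on forever, or if it leads to a configuration that we call a \emph{wheel}. Our main theorem says that a fully informed agent has no other reason to wait.

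\medskip\noindent
\textbf{Related work:}
Eventual common knowledge is due to Halpern and Moses~\cite{HM}. The logic of hope was developed further in~\cite{DFK,Fru}. For asynchronous byzantine systems, Kuznets et al.~\cite{KPSF} found a causal structure that is necessary for verifying an event, and Schl\"ogl and Schmid~\cite{SS} gave a sufficient condition for gaining belief. Closest to our question is the work of Rincon Galeana and Schmid~\cite{RS}. They characterize the communication guarantees under which FRR is \emph{solvable}, and they solve it by counting disjoint message chains. We instead determine all local histories at which firing is \emph{permitted}, taking into account every piece of evidence about faults. This is also a finer question than good-case or bad-case latency~\cite{ARX}.

Protocols that are optimal in all runs were derived from common knowledge by Dwork and Moses~\cite{DM} and by Moses and Tuttle~\cite{MT}, for synchronous systems with crash and omission failures. The latter paper also shows that optimality can require NP-hard computations. Related uses of knowledge appear in~\cite{CGM,GM}. We follow this program, including the standard simulation of arbitrary protocols by full-information ones~\cite{Coan,MT}. Together with~\cite{FKS}, that simulation already points to~\eqref{eq:trigger} as an abstract optimum rule. Our contribution is to evaluate the rule.

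Chains of scenarios are a variant of the covering arguments of Fischer, Lynch, and Merritt~\cite{FLM}. The main work here is to find a class of such arguments that is \emph{complete} for~\eqref{eq:trigger} and can be searched effectively. Coverings do not always lead to decidability: the solvability of general synchronous byzantine tasks was recently shown to be undecidable~\cite{Und}. The 3-reach condition was formulated by Sakavalas, Tseng, and Vaidya~\cite{STV}, building on~\cite{TV}, to characterize byzantine consensus in directed graphs. Their algorithm also checks relayed information for consistency against candidate sets of faulty agents, as our test in Theorem~\ref{thm:test} does.

\medskip\noindent
\textbf{Detailed contributions:}
The theorems of~\cite{FKS} apply to arbitrary interpreted systems, whereas an explicit test has to fix the environment. Ours is asynchronous message passing without signatures, with deterministic protocols, unbounded messages, and a directed graph $G$ of channels that are guaranteed to be live. For all $f<n$ and all $G$, we prove the following.
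\begin{enumerate}
\item Under full information, \eqref{eq:trigger} holds if and only if the history of $i$ is unobstructed (Theorem~\ref{thm:main}). This can be decided in polynomial space, and in polynomial time for fixed~$n$ (Theorem~\ref{thm:complexity}).
\item Firing on unobstructed histories satisfies Unforgeability and Relay, and no protocol with these two properties ever fires earlier in a corresponding run (Theorem~\ref{thm:optimum}). This rule solves FRR whenever FRR is solvable (Theorem~\ref{thm:correctness}).
\item Under full information, $\EH\start\to\CH\start$ is valid if and only if $G$ satisfies 3-reach (Theorem~\ref{thm:lifting}). In this setting, an exact condition thus replaces the hypotheses of the Lifting Lemma.
\item If $n\ge 2f+1$ and FRR is solvable, the test reduces to $\binom nf^2$ polynomial-time consistency checks (Theorem~\ref{thm:test}). For complete graphs with $n\ge3f+1$, it is coNP-complete when $n$ and $f$ are part of the input (Theorem~\ref{thm:complexity}).
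\end{enumerate}

\noindent
\textbf{Paper organization:}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} defines obstructions and presents the results, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:model}

Let $\agents=\{1,\dots,n\}$ and $0\le f<n$. A \emph{quorum} is a set of at least $n-f$ agents. Any agent may send messages to any other, and the receiver learns who the sender is. Messages may be lost, duplicated, delayed, and reordered. Liveness is guaranteed only along the edges of a fixed loop-free directed graph $G$ on~$\agents$. The usual fully connected network is the case of the complete graph.

Messages and histories are defined by simultaneous induction. A \emph{message of $b$} is either a binary string or a finite history of $b$; in the second case it is called a \emph{report}. An \emph{event of $a$} is $\START$, an internal step $\TICK$, or a receipt $\recv(b,m)$, where $b\ne a$ and $m$ is a message of $b$. A \emph{history of $a$} is a finite or infinite sequence of events of $a$, labeled with the name~$a$. We write $x\pre y$ if $x$ is a prefix of $y$, possibly equal to it. A history \emph{contains} $\START$ if $\START$ is one of its own events; occurrences inside reports do not count.

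A \emph{protocol} $P=(\mu,\Phi)$ specifies the message $\mu_{ba}(x)$ that $b$ sends to $a$ when its history is~$x$, which may be a dummy message. It also specifies the set $\Phi$ of finite histories at which an agent has fired. This set is closed under finite extensions.

A \emph{run} $r$ of $P$ consists of quorums $Q^r(0)\supseteq Q^r(1)\supseteq\cdots$ of currently correct agents and of finite histories $r_a(t)$ for $a\in\agents$ and $t\in\mathbb N$, all empty at $t=0$. The agents in $Q^r(\infty):=\bigcap_tQ^r(t)$ are \emph{forever correct}. We require:
\begin{itemize}
\item[(M1)] If $a\in Q^r(t+1)$, then $r_a(t)\pre r_a(t+1)$.
\item[(M2)] If one of the events added in (M1) is $\recv(b,m)$ with $b\in Q^r(t+1)$, then $m=\mu_{ba}(x)$ for a designated prefix $x\pre r_b(t)$, the \emph{origin} of the receipt.
\item[(M3)] Every forever correct agent $a$ has an infinite limit history $r_a(\infty)$. If $(b,a)\in G$ and both agents are forever correct, then $a$ receives messages from $b$ with arbitrarily long origins.
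\end{itemize}
Nothing else is constrained. In particular, $\START$ may occur at any time or never, and faulty agents may send any message and have any history.

The interpreted system $I^P$ consists of all runs of $P$. At a point $(r,t)$, the proposition $\correct_i$ holds if $i\in Q^r(t)$, and $\start$ holds if $r_a(t)$ contains $\START$ for some $a\in Q^r(t)$. Further, $\fire_i$ holds if $i\in Q^r(t)$ and $r_i(t)\in\Phi$, and $\fire:=\bigvee_i\fire_i$. As usual~\cite{FHMV}, $K_i\varphi$ holds at $(r,t)$ if $\varphi$ holds at all $(r',t')$ with $r'_i(t')=r_i(t)$, and $\Diamond\varphi$ holds if $\varphi$ holds at $(r,t')$ for some $t'\ge t$. Belief, hope, and eventual mutual hope are defined as in~\cite{FKS}:
\[
B_i\varphi:=K_i(\correct_i\to\varphi),\qquad
H_i\varphi:=\correct_i\to B_i\varphi,\qquad
\EH\varphi:=\bigwedge\nolimits_{j\in\agents}\Diamond H_j\varphi .
\]
Eventual common hope $\CH\varphi$ is the greatest fixed point of $\chi\mapsto\EH(\varphi\wedge\chi)$. By the Knaster--Tarski theorem, for every property $\psi$ of points,
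\begin{gather}
I^P\models\CH\varphi\leftrightarrow\EH(\varphi\wedge\CH\varphi);\label{eq:fix}\\
\text{if } I^P\models\psi\to\EH(\varphi\wedge\psi),\text{ then } I^P\models\psi\to\CH\varphi.\label{eq:ind}
\end{gather}

A protocol is \emph{full-information} if $\mu_{ba}(x)=x$ for all $a$, $b$, and $x$. All such protocols have the same runs. We write $I$ for their interpreted system when $\Phi$ is irrelevant. In $I$, only faulty agents send binary strings.

\section{The Optimum Firing Problem}\label{sec:main}

\begin{definition}[Firing Rebels with Relay~\cite{FKS}]
A protocol $P$ \emph{solves FRR} if the following formulas, called Correctness, Unforgeability, and Relay, are valid in $I^P$:
\begin{align*}
\text{(C)}\qquad&\bigvee\nolimits_{|D|=2f+1}\ \bigwedge\nolimits_{j\in D}B_j\start\ \to\ \bigwedge\nolimits_{i\in\agents}\Diamond(\correct_i\to\fire_i),\\
\text{(U)}\qquad&\fire\to\start,\\
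\text{(R)}\qquad&\fire\to\bigwedge\nolimits_{i\in\agents}\Diamond(\correct_i\to\fire_i).
\end{align*}
\end{definition}

\begin{remark}[Conventions]
In~\cite{FKS}, an agent acts one round after its precondition is established, and $\start$ contains a yesterday modality to compensate. We regard an agent as having fired as soon as its history is in $\Phi$, and we omit that modality. As in~\cite{FKS}, correctness depends on time. Hence (R) binds the other agents even if the agent that fired fails immediately afterwards.
\end{remark}

To compare protocols with different messages, we translate full-information runs into runs of an arbitrary protocol $P=(\mu,\Phi)$. For each $b$, fix a surjection $\iota_b$ from the binary strings onto the countable set of messages of $b$. Define $\pi_P$ on histories event by event. It keeps $\START$ and $\TICK$, and it replaces
\[
\recv(b,x)\ \text{ by }\ \recv\bigl(b,\mu_{ba}(\pi_P(x))\bigr),\qquad
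\recv(b,w)\ \text{ by }\ \recv\bigl(b,\iota_b(w)\bigr)
\]
in a history of $a$, where $x$ is a report and $w$ a string. Applying $\pi_P$ to all histories and origins of a full-information run $r$ preserves (M1)--(M3), so it yields a run $\pi_P(r)$ of $P$. This \emph{corresponding run} has the same failures, the same $\START$ events, and the same delivery pattern. We will see that every run of $P$ arises in this way.

\begin{definition}[Optimum]
A full-information protocol is \emph{optimum} if it satisfies (U) and (R) and, for every protocol $P$ satisfying (U) and (R), it makes $\fire_i$ true at $(r,t)$ whenever $P$ makes $\fire_i$ true at $(\pi_P(r),t)$.
\end{definition}

\subsection{Modeling Reasons to Wait}

\begin{definition}[Scenarios]
A \emph{scenario} $X$ consists of a quorum $Q(X)$ and a history $X_a$ of each $a\in Q(X)$ such that, whenever $\recv(b,m)$ occurs in $X_a$ and $b\in Q(X)$, the message $m$ is a report and $m\pre X_b$. The scenario is
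\begin{itemize}
\item \emph{finite} if all $X_a$ are finite;
\item \emph{quiet} if no $X_a$ contains $\START$;
\item \emph{live} if all $X_a$ are infinite and $X_a$ contains arbitrarily long reports from $b$ whenever $a,b\in Q(X)$ and $(b,a)\in G$.
\end{itemize}
\end{definition}

A full-information run $r$ has a finite \emph{current scenario} $(r_a(t))_{a\in Q^r(t)}$ at each time $t$, and a live \emph{limit scenario} $(r_a(\infty))_{a\in Q^r(\infty)}$.

For sets of agents $J$ and $D$, we say that $J$ is \emph{closed in} $D$ if $\emptyset\ne J\subseteq D$ and no edge of $G$ leads from $D\setminus J$ into $J$. If $G$ is complete, this just means $J=D\neq\emptyset$.

\begin{definition}[Links and chains]
A \emph{link} $X\link{J}Y$ between scenarios has a \emph{joint} $J\subseteq\agents$ and one of two specified types:
\begin{itemize}
\item in a \emph{switch}, $J$ is closed in $Q(X)\cap Q(Y)$, and $X_a=Y_a$ for all $a\in J$;
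\item in a \emph{drop}, $J=Q(Y)\subsetneq Q(X)$, and $X_a\pre Y_a$ for all $a\in J$.
\end{itemize}
A \emph{chain} is a finite or infinite sequence $X^0\link{J_0}X^1\link{J_1}\cdots$, possibly a single scenario, such that $J_s\cap J_{s+1}=\emptyset$ whenever link $s$ is a switch and is followed by another link.
\end{definition}

In a switch, the agents of the joint cannot tell which of the two scenarios is real. In a drop, some agents fail and the others carry on. The disjointness condition ensures that letting the agents of one scenario talk forever does not destroy the later links.

\begin{definition}[Obstructions]
An \emph{obstruction} with \emph{root} $X^0$ is one of the following:
\begin{itemize}
\item[(O1)] a finite chain $X^0\to\dots\to X^k$ with $X^k$ quiet;
\item[(O2)] an infinite chain $X^0\to X^1\to\cdots$;
\item[(O3)] a \emph{wheel}. It consists of a finite chain $X^0\to\dots\to X^k$ (the \emph{stem}, ending in the \emph{hub} $X^k$), an infinite chain $Y^0\link{L_0}Y^1\link{L_1}\cdots$ (the \emph{rim}), and switches $X^k\link{S_s}Y^s$ for all $s\ge0$ (the \emph{spokes}). The stem followed by any one spoke must be a chain, and for all $s$,
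\begin{equation}\label{eq:spokes}
S_s\cap L_s\subseteq S_{s+1}\cap L_s,\quad\text{with equality if link $s$ of the rim is a switch.}
\end{equation}
\end{itemize}
A finite or infinite history $h$ of agent $i$ is \emph{obstructed} if there is an obstruction with $i\in Q(X^0)$ and $h\pre X^0_i$.
\end{definition}

Prefixes of obstructed histories are obstructed. Although the definition mentions infinite objects, only finitely many scenarios matter for a finite history $v$. Let $\Sub(v)$ be the least set that contains $v$ and all empty histories and that contains, with each history, its prefixes and the reports received in it. This set is finite.

\begin{lemma}[Locality]\label{lem:local}
If a finite history $v$ has an obstruction, then it has one of the same kind, with the same quorums, link types, and joints, all of whose histories lie in $\Sub(v)$.
\end{lemma}
\begin{proof}
Replace every history $h$ by its longest prefix $\rho(h)$ in $\Sub(v)$. The map $\rho$ preserves equality, the prefix order, and the absence of $\START$. Moreover, $x\pre h$ implies $x\pre\rho(h)$ for all $x\in\Sub(v)$. This applies to $v$ and to every report received in some $\rho(X_a)$. Hence scenarios are mapped to scenarios, and the root still extends $v$.
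\end{proof}

\begin{remark}[Wheels cannot be omitted]
Let $n=10$, $f=6$, and $G$ be complete. Call two distinct agents neighbors if both lie in one of the sets
\[
\{1,2,3,10\},\quad\{1,2,4,5\},\quad\{2,3,6,7\},\quad\{1,3,8,9\}.
\]
These are the only quorums of pairwise neighbors. Let $x^0_a$ consist of $\START$ and a string from each non-neighbor of $a$. Let $x^{m+1}_a$ extend $x^m_a$ by the report $x^m_b$ from each neighbor $b$. The histories $x^2_a$ form a scenario on each of the four sets. Taking the first as the hub and repeating the other three cyclically gives a wheel for $x^2_{10}$.

Now take any chain whose root extends $x^2_{10}$. Its first quorum is $\{1,2,3,10\}$, so the first link can only be a switch. An agent $a$ in its joint has a history extending $x^1_a$. This forces $x^0_b\pre X^1_b$ for all $b\in Q(X^1)$, so $X^1$ is not quiet and $Q(X^1)$ is one of the four sets. A second link would be a switch whose joint contains one of the agents $4,\dots,9$. Then $Q(X^2)=Q(X^1)$, and the two joints would intersect. So $x^2_{10}$ has no obstruction of kind (O1) or (O2).
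\end{remark}

\subsection{Necessary and Sufficient Communication Structure}

We first isolate what (U) and (R) demand of a set of histories. We then show that the unobstructed histories form the largest set meeting these demands.

\begin{definition}[Admissible sets]
A set $\Gamma$ of finite histories is \emph{admissible} if, whenever $r$ is a full-information run, $i\in Q^r(t)$, and $r_i(t)\in\Gamma$,
\begin{itemize}
\item[(A1)] $(I,r,t)\models\start$, and
\item[(A2)] every $j\in Q^r(\infty)$ has $r_j(t')\in\Gamma$ for some $t'$.
\end{itemize}
\end{definition}

\begin{theorem}[Structure necessary for firing]\label{thm:necessary}
No member of an admissible set is obstructed.
\end{theorem}

\begin{theorem}[Structure sufficient for firing]\label{thm:sufficient}
The set of all unobstructed finite histories is admissible.
\end{theorem}

Both proofs are in the Appendix. The second combines the obstructions for all finite histories of an agent that never fires into a single obstruction, and then moves the root of that obstruction to the limit scenario of the actual run. Wheels arise in this last step. Together, the two theorems give our main result.

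\begin{theorem}[Eventual common hope, explicitly]\label{thm:main}
For all $f<n$ and all $G$, at every point of the full-information system $I$,
\[
(I,r,t)\models B_i\bigl(\start\wedge\CH\start\bigr)
\qquad\Longleftrightarrow\qquad r_i(t)\text{ is unobstructed.}
\]
\end{theorem}
\begin{proof}
Whether the belief holds depends only on $r_i(t)$. Let $\Gamma$ be the set of histories at which it holds. Beliefs of correct agents are true, so $\Gamma$ satisfies (A1) and, by~\eqref{eq:fix}, also (A2). Theorem~\ref{thm:necessary} gives the implication from left to right.

For the converse, let $\psi$ state that some currently correct agent has an unobstructed history. By Theorem~\ref{thm:sufficient}, $\psi\to\start$ is valid. Hence every agent $j$ with an unobstructed history satisfies $B_j(\start\wedge\psi)$. Suppose that $\psi$ holds at some point. By (A2), every forever correct agent of that run has an unobstructed history from some time on. Every other agent is eventually faulty, and then its hopes hold trivially. Thus $\psi\to\EH(\start\wedge\psi)$ is valid, and~\eqref{eq:ind} yields $\psi\to\CH\start$. Therefore $B_i(\start\wedge\psi)$ implies $B_i(\start\wedge\CH\start)$.
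\end{proof}

Let $\OPT$ be the full-information protocol whose set $\Phi$ consists of the unobstructed finite histories.

\begin{theorem}[Optimum protocol]\label{thm:optimum}
For all $f<n$ and all $G$, the protocol $\OPT$ is optimum. Moreover, every run of every protocol $P$ equals $\pi_P(r)$ for some run $r$ of $\OPT$.
\end{theorem}
\begin{proof}
$\OPT$ satisfies (U) and (R) by Theorem~\ref{thm:sufficient}. If $P=(\mu,\Phi)$ satisfies (U) and (R), then applying them to the runs $\pi_P(r)$ shows that $\{v:\pi_P(v)\in\Phi\}$ is admissible. By Theorem~\ref{thm:necessary}, $\OPT$ has fired at every history in this set.

Given a run of $P$, construct $r$ by induction on time, keeping all $\START$ and $\TICK$ events. In a receipt that has an origin, replace the message by the already translated origin. In every other receipt $\recv(b,m)$, including those in the histories of faulty agents, replace $m$ by a string $w$ with $\iota_b(w)=m$. The result is a full-information run, and $\pi_P$ maps it to the given run.
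\end{proof}

\subsection{Lifting, Correctness, and Complexity}

Obstructions become much simpler when two consecutive joints cannot be disjoint. The proofs for this subsection are in the Appendix.

\begin{definition}[3-reach and adequacy]
$G$ satisfies \emph{3-reach} if, for all quorums $Q,Q',Q''$, every set closed in $Q\cap Q'$ intersects every set closed in $Q\cap Q''$. It is \emph{adequate} if $n\ge3f+1$ and $G$ remains strongly connected after deleting any set of at most $2f$ agents.
\end{definition}

The least set closed in $D$ that contains an agent $u$ consists of the agents with a path to $u$ inside $D$. So the first condition is that of~\cite[Def.~3]{STV}. The second is the directed version of a condition from~\cite{FLM}. In an adequate graph, the only set closed in $Q\cap Q'$ is $Q\cap Q'$ itself, and any three quorums intersect. Hence adequate graphs satisfy 3-reach.

\begin{theorem}[Exact Lifting Theorem]\label{thm:lifting}
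The formula $\EH\start\to\CH\start$ is valid in the full-information system if and only if $G$ satisfies 3-reach.
\end{theorem}

For $n\le2f$, condition (C) is vacuous, so $\OPT$ solves FRR. The next theorem covers the remaining case. Its solvability condition is the one to be expected from~\cite{FLM,RS}. The point is that the optimum protocol attains it.

\begin{theorem}[Correctness]\label{thm:correctness}
For $n\ge2f+1$, the following are equivalent: \textup{(a)}~some protocol solves FRR; \textup{(b)}~$\OPT$ solves FRR; \textup{(c)}~$G$ is adequate.
\end{theorem}

\begin{remark}[Lifting without solvability]
Take a clique of $3f+1$ agents and add one agent with edges from all others and no outgoing edges. A set closed in $D$ contains all clique members of $D$, so this graph satisfies 3-reach. It is not adequate. Hence lifting holds on this graph although no protocol solves FRR on it.
\end{remark}

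On adequate graphs, an agent need not search for scenarios. Let $\Lambda\subseteq\agents\times\agents$ be a set of trusted channels and $T$ a set of finite histories. Let $\cl_\Lambda(T)$ be the least superset of $T$ that contains, with every history of an agent $a$, all reports received in it from agents $b$ with $(b,a)\in\Lambda$. Call $T$ \emph{$\Lambda$-coherent} if no history in $\cl_\Lambda(T)$ receives a string over a channel in $\Lambda$, and any two histories of the same agent in $\cl_\Lambda(T)$ are comparable under $\pre$.

\begin{theorem}[Two-quorum test]\label{thm:test}
Let $G$ be adequate and let $v$ be a finite history of $i$. For sets $Q,Q'$ of exactly $n-f$ agents, put
\[
\Lambda:=(Q\cup\{i\})\times(Q\cup\{i\}),\qquad \Lambda':=(Q\times Q)\cup(Q'\times Q'),
\]
and let $T$ consist of the histories in $\cl_\Lambda(\{v\})$ that belong to agents of $Q$. Then $v$ is obstructed if and only if, for some such $Q$ and $Q'$,
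\begin{enumerate}
\item $\{v\}$ is $\Lambda$-coherent and $T$ is $\Lambda'$-coherent, and
\item no history in $\cl_{\Lambda'}(T)$ that belongs to an agent of $Q'$ contains $\START$.
\end{enumerate}
\end{theorem}

\begin{remark}[Firing without $2f+1$ echoes]
Let $n=7$, $f=2$, and $G$ be complete. Suppose that agent~1 has received reports only from 2, 3, and 4, each of whom observed $\START$ and received the report $\langle\START\rangle$ from 5, 6, and 7. Every $Q$ contains one of the three senders, so $T$ has a history containing $\START$ for each of the at least four agents in $Q\setminus\{1\}$. No $Q'$ omits all of them, so $\OPT$ fires. A rule that waits for echoes from $2f+1=5$ distinct agents cannot fire yet, even if agent~1 counts its own echo.
\end{remark}

For complexity bounds, a history $v$ is given as a directed acyclic graph with one node for each member of $\Sub(v)$. The node of a nonempty history stores its longest proper prefix and its last event, with histories given by pointers. We write $|v|$ for the length of this representation.

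\begin{theorem}[Cost of optimum firing]\label{thm:complexity}
Consider the problem of deciding, given $n$, $f$, $G$, and a finite history $v$, whether $v$ is unobstructed.
\begin{enumerate}
\item It is solvable in time $|v|^{O(n)}$, and it is in PSPACE.
\item On adequate graphs, it is solvable in time $\binom nf^2|v|^{O(1)}$, and it is in coNP.
\item It is coNP-hard even if $G$ is complete, $n=3f+1$, and $v$ is the history of a correct agent at some point of $I$.
\end{enumerate}
\end{theorem}

\section{Conclusions and Future Work}\label{sec:conclusions}

For asynchronous byzantine message passing with a fixed graph of live channels, we have turned the firing condition of Fruzsa, Kuznets, and Schmid into a decidable property of full-information histories. This gives a necessary and sufficient communication structure, a computable optimum protocol, and the exact class of graphs on which eventual mutual hope of $\START$ lifts to eventual common hope under full information.

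Our protocol optimizes the time of firing and makes no attempt to save communication. We do not know how far its messages can be compressed without delaying any agent. The exact complexity of the test on general graphs is also open, as is the form of obstructions when messages can be signed.

\begin{thebibliography}{99}\small
\bibitem{ARX} I.~Abraham, L.~Ren, Z.~Xiang. Good-case and bad-case latency of unauthenticated Byzantine broadcast: A complete categorization. arXiv:2109.12454, 2021.
\bibitem{CGM} A.~Casta\~neda, Y.~A.~Gonczarowski, Y.~Moses. Unbeatable consensus. \emph{DISC}, 2014.
\bibitem{Coan} B.~A.~Coan. A communication-efficient canonical form for fault-tolerant distributed protocols. \emph{PODC}, 1986.
\bibitem{Und} Constant-time solvability of locally checkable problems on trees is undecidable, and so is the solvability of synchronous Byzantine tasks with five processes. Preprint, arXiv:2612.12370, 2026.
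\bibitem{DFK} H.~van Ditmarsch, K.~Fruzsa, R.~Kuznets. A new hope. \emph{Advances in Modal Logic} 14, 2022.
\bibitem{DM} C.~Dwork, Y.~Moses. Knowledge and common knowledge in a Byzantine environment: Crash failures. \emph{Information and Computation} 88(2):156--186, 1990.
\bibitem{FHMV} R.~Fagin, J.~Y.~Halpern, Y.~Moses, M.~Y.~Vardi. \emph{Reasoning About Knowledge}. MIT Press, 1995.
\bibitem{FLM} M.~J.~Fischer, N.~A.~Lynch, M.~Merritt. Easy impossibility proofs for distributed consensus problems. \emph{Distributed Computing} 1(1):26--39, 1986.
\bibitem{Fru} K.~Fruzsa. \emph{Agents' Knowledge and Its Limits in Byzantine Fault-Tolerant Distributed Systems}. Dissertation, TU Wien, 2024.
\bibitem{FKS} K.~Fruzsa, R.~Kuznets, U.~Schmid. Fire! \emph{TARK 2021}, EPTCS 335:139--153. arXiv:2106.11499.
\bibitem{GM} Y.~A.~Gonczarowski, Y.~Moses. Timely common knowledge. \emph{TARK}, 2013.
\bibitem{HM} J.~Y.~Halpern, Y.~Moses. Knowledge and common knowledge in a distributed environment. \emph{Journal of the ACM} 37(3):549--587, 1990.
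\bibitem{KPSF} R.~Kuznets, L.~Prosperi, U.~Schmid, K.~Fruzsa. Causality and epistemic reasoning in Byzantine multi-agent systems. \emph{TARK}, 2019. arXiv:1907.09112.
\bibitem{MT} Y.~Moses, M.~R.~Tuttle. Programming simultaneous actions using common knowledge. \emph{Algorithmica} 3:121--169, 1988.
\bibitem{RS} H.~Rincon Galeana, U.~Schmid. Network abstractions for characterizing communication requirements in asynchronous distributed systems. arXiv:2310.12615, 2023.
\bibitem{STV} D.~Sakavalas, L.~Tseng, N.~H.~Vaidya. Asynchronous Byzantine approximate consensus in directed networks. \emph{PODC}, 2020. arXiv:2004.09054.
\bibitem{SS} T.~Schl\"ogl, U.~Schmid. A sufficient condition for gaining belief in Byzantine fault-tolerant distributed systems. \emph{TARK}, 2023. arXiv:2304.00389.
\bibitem{ST} T.~K.~Srikanth, S.~Toueg. Optimal clock synchronization. \emph{Journal of the ACM} 34(3):626--645, 1987.
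\bibitem{TV} L.~Tseng, N.~H.~Vaidya. Fault-tolerant consensus in directed graphs. \emph{PODC}, 2015.
\end{thebibliography}

\appendix
\section*{Appendix}

Runs are full-information runs unless stated otherwise. The \emph{size} $\|x\|$ of a finite history is its number of events plus the sizes of all reports received in it. Proper prefixes of $x$ and reports received in $x$ have smaller size than $x$. Let $h\cut m$ be the longest prefix of $h$ of size at most $\max(m,0)$.

\begin{lemma}[Completion]\label{lem:completion}
For every finite scenario $X$ there is a live scenario $\widehat X$ with the same quorum such that:
\begin{enumerate}
\item each $\widehat X_a$ extends $X_a$ by events other than $\START$;
\item if $X\link{J}Y$ is a switch, then replacing $Y_a$ by $\widehat X_a$ for all $a\in J$ turns $Y$ into a scenario, denoted by $Y[J]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Go through the agents $a\in Q(X)$ cyclically forever. At each visit, append to the history of $a$ a $\TICK$ and, for each $b\in Q(X)$ with $(b,a)\in G$, the receipt of the current history of $b$. The limit $\widehat X$ is a live scenario satisfying the first claim.

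For the second claim, histories only grow, so the old receipts of $Y$ remain justified. Consider a new receipt by $a\in J$ from some $b\in Q(Y)$. By construction, $b\in Q(X)$ and $(b,a)\in G$. Since $J$ is closed in $Q(X)\cap Q(Y)$, we have $b\in J$. The report is therefore a prefix of $\widehat X_b=Y[J]_b$.
\end{proof}

\begin{lemma}[Realization]\label{lem:real}
\leavevmode
\begin{enumerate}
\item Let $X$ be a finite scenario and $Z$ a live one, with $Q(Z)\subseteq Q(X)$ and $X_a\pre Z_a$ for all $a\in Q(Z)$. Then some run $r$ with $Q^r(0)=Q(X)$ has limit scenario $Z$ and the following property. For all $i\in Q(X)$ and $v\pre X_i$, at time $t=\|v\|$ we have $Q^r(t)=Q(X)$, $r_i(t)=v$, and $r_a(t)\pre X_a$ for all $a\in Q(X)$.
\item If $Y$ is a quiet scenario and $v\pre Y_i$ is finite, then there is a point at which $i$ is correct and has history $v$, and $\start$ is false.
\end{enumerate}
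\end{lemma}
\begin{proof}
1. Let $t_0:=\max_a\|X_a\|$. For $t\le t_0$, put $Q^r(t):=Q(X)$ and $r_a(t):=X_a\cut t$. For $t>t_0$, put $Q^r(t):=Q(Z)$ and let $r_a(t)$ be the longer of $X_a$ and $Z_a\cut(t-t_0)$. Faulty agents have empty histories. Conditions (M1) and (M3) are immediate.

For (M2), consider a message from a correct agent $b$ that is added at time $t+1$. If $t<t_0$, it is a prefix of $X_b$ of size at most $t$. If $t\ge t_0$, it is a prefix of $Z_b$ of size at most $t-t_0$. In both cases it is a prefix of $r_b(t)$. Finally, $X_i\cut\|v\|=v$.

2. The histories $X_a:=Y_a\cut\|v\|$ form a finite quiet scenario. Apply part~1 with $Z=\widehat X$.
\end{proof}

\begin{lemma}[Cutting infinite chains]\label{lem:cut}
A finite history with an obstruction of kind \textup{(O2)} also has one of kind \textup{(O1)}.
\end{lemma}
\begin{proof}
Let $X^0\link{J_0}X^1\link{J_1}\cdots$ be an infinite chain with $v\pre X^0_i$. Let $c_s$ be the number of switches before $X^s$. Since drops shrink the quorum, $c_s\to\infty$. For $a\in Q(X^s)$, put $\ell_s(a):=c_s-1$ if $X^s$ is entered by a switch whose joint contains $a$, and $\ell_s(a):=c_s$ otherwise. Replace $X^s_a$ by $X^s_a\cut(\|v\|-\ell_s(a))$.

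Each $X^s$ remains a scenario. Indeed, a report from $b\in Q(X^s)$ in the shortened history of $a$ has size at most $\|v\|-\ell_s(a)-1\le\|v\|-\ell_s(b)$.

Each link remains a link. Indeed, let $a\in J_s$. The chain condition gives $\ell_s(a)=c_s$. If link $s$ is a switch, then $\ell_{s+1}(a)=c_{s+1}-1=c_s$. If it is a drop, then $\ell_{s+1}(a)=c_{s+1}=c_s$. So $X^s_a$ and $X^{s+1}_a$ are cut at the same size.

The root still extends $v$. Once $c_s>\|v\|$, all histories of $X^s$ are empty, and we end the chain at this quiet scenario.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
Let $\Gamma$ be admissible. Call a scenario \emph{armed} if one of its histories has a prefix in $\Gamma$. We show that no obstruction has an armed root. By (A1) and Lemma~\ref{lem:real}.2, no quiet scenario is armed.

Consider an obstruction of kind (O1) or (O3) whose root extends some $v\in\Gamma$. By Lemma~\ref{lem:local}, we may assume that all its scenarios are finite. Let $X^p$ be the scenario reached by the maximal initial sequence of drops in $X^0\to\dots\to X^k$, where $p=0$ is possible. Lemma~\ref{lem:real}.1 applies to $X^0$ and $Z:=\widehat{X^p}$. By (A2),
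\begin{equation}\label{eq:armed}
\text{every history of $Z$ has a prefix in $\Gamma$.}
\end{equation}

Suppose that $p<k$, so that $X^p\link{J}X^{p+1}$ is a switch. Delete $X^0,\dots,X^p$ and replace $X^{p+1}$ by $X^{p+1}[J]$. This is a scenario by Lemma~\ref{lem:completion}, and it is armed by~\eqref{eq:armed}. It is quiet if $X^{p+1}$ was. Every link leaving $X^{p+1}$, including every spoke if $X^{p+1}$ is the hub, has a joint disjoint from $J$ and so remains a link. We obtain an obstruction of the same kind with an armed root and fewer switches before $X^k$. Repeating this step, each time with a new application of Lemma~\ref{lem:local}, we may assume that $p=k$.

For kind (O1), $Z$ is now quiet and armed, which is impossible. By Lemma~\ref{lem:cut}, this also excludes kind (O2).

For kind (O3), $X^p$ is now the hub. Replace every rim scenario $Y^s$ by the scenario $Y^s[S_s]$. We check that each rim link survives. Let $a\in L_s$. If $a\in S_s$, then $a\in S_{s+1}$ by~\eqref{eq:spokes}, and both $Y^s_a$ and $Y^{s+1}_a$ become $Z_a$. If $a\notin S_s$, then $Y^s_a$ is unchanged. In this case $Y^{s+1}_a$ is also unchanged for a switch, by~\eqref{eq:spokes}, and it can only grow for a drop. So the new rim is an infinite chain. Its root is armed by~\eqref{eq:armed}, which we have already excluded.
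\end{proof}

In the next two proofs, the \emph{main chain} of an obstruction is the chain itself for (O1) and (O2), and the stem for (O3).

\begin{lemma}[Limits]\label{lem:limit}
If all finite prefixes of an infinite history $h$ are obstructed, then so is $h$.
\end{lemma}
\begin{proof}
For each $m$, choose an obstruction $O_m$ for the prefix of $h$ of length $m$. Fix a nonprincipal ultrafilter on $\mathbb N$, and let ``almost all $m$'' refer to it. Given histories $g_m$ of one agent for almost all $m$, consider the finite histories that are prefixes of almost all $g_m$. They are pairwise comparable. Let $\lim g_m$ be their union. Then, for finite $x$,
\[
x\pre\lim g_m\quad\Longleftrightarrow\quad x\pre g_m\text{ for almost all }m.
\]
Hence equalities and prefix relations that hold for almost all $m$ pass to the limit, and every event of $\lim g_m$ occurs in almost all $g_m$.

In a sequence of scenarios, almost all have the same quorum, because there are finitely many quorums. The agentwise limit on this quorum is a scenario. Indeed, a receipt $\recv(b,x)$ in the limit, with $b$ in the quorum, occurs in almost all members. So $x$ is a prefix of almost all histories of $b$, and hence of their limit. A limit of quiet scenarios is quiet. Likewise, almost all links in a sequence have the same type and joint, and their limit is a link with that type and joint. The chain condition and~\eqref{eq:spokes} involve finitely many types and joints at a time, so they pass to the limit as well.

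Suppose that, for every $k$, the main chain of almost all $O_m$ has at least $k$ links. Then the positionwise limit of the main chains is an infinite chain. Otherwise, almost all $O_m$ have main chains of the same finite length and are of the same kind, (O1) or (O3). Then their positionwise limit is an obstruction of that kind. In both cases, the root extends every finite prefix of $h$, and hence $h$.
\end{proof}

\begin{lemma}[Moving the root]\label{lem:root}
Let $Z$ be a live scenario such that some $Z_j$ is obstructed. Then $Z$ is the root of an obstruction that either begins with a switch in its main chain or is a wheel with stem $Z$.
\end{lemma}
\begin{proof}
For a scenario $X$, let $\Ag(X):=\{a\in Q(Z)\cap Q(X):X_a=Z_a\}$. We use two facts.

(i) If $\Ag(X)\ne\emptyset$, then $Z\link{\Ag(X)}X$ is a switch. Indeed, let $a\in\Ag(X)$, $b\in Q(Z)\cap Q(X)$, and $(b,a)\in G$. Since $Z$ is live, $X_a=Z_a$ contains arbitrarily long reports from $b$. They are prefixes of both $X_b$ and $Z_b$, so $b\in\Ag(X)$.

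(ii) For every link $X\link{J}Y$, we have $\Ag(X)\cap J\subseteq\Ag(Y)\cap J$, with equality for a switch. For a switch this is immediate. For a drop it holds because the infinite history $Z_a$ has no proper extension.

Take an obstruction for $Z_j$, with main chain $X^0\link{J_0}X^1\link{J_1}\cdots$. Since $Z_j$ is infinite, $\Ag(X^0)\neq\emptyset$. This is the only property of the root that we use.

Suppose first that $\Ag(X^s)\cap J_s=\emptyset$ for some link $s$ of the main chain, and take the least such $s$. Then $\Ag(X^s)\ne\emptyset$, by (ii) if $s>0$. Replace the part before $X^s$ by the switch $Z\link{\Ag(X^s)}X^s$. Its joint is disjoint from $J_s$, so the result is an obstruction of the same kind.

Otherwise, (ii) shows that $\Ag(X^s)\ne\emptyset$ for all scenarios of the main chain. We distinguish the three kinds.
\begin{itemize}
\item[(O1)] The single switch $Z\link{\Ag(X^k)}X^k$ ends in a quiet scenario.
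\item[(O2)] Take $Z$ as the stem, the given chain as the rim, and the switches $Z\link{\Ag(X^s)}X^s$ as the spokes. Condition~\eqref{eq:spokes} is (ii), so this is a wheel.
\item[(O3)] If $\Ag(X^k)$ is disjoint from all $S_s$, replace the stem by the switch $Z\link{\Ag(X^k)}X^k$. The result is a wheel. If $\Ag(X^k)$ meets some $S_s$, then $\Ag(Y^s)\ne\emptyset$ by (ii). The tail $Y^s\to Y^{s+1}\to\cdots$ of the rim is then an obstruction of kind (O2) to which the argument above applies.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sufficient}]
Let $i\in Q^r(t)$ and let $v=r_i(t)$ be unobstructed. Let $X$ be the current scenario at time $t$ and $Z$ the limit scenario of $r$. If $X$ were quiet, it would itself be an obstruction for $v$. This proves (A1).

Suppose that (A2) fails for $j\in Q^r(\infty)$. Then all finite prefixes of $Z_j$ are obstructed. By Lemmas~\ref{lem:limit} and~\ref{lem:root}, $Z$ is the root of an obstruction. If $i\in Q(Z)$, this is an obstruction for $v\pre Z_i$. Otherwise $Q(Z)\subsetneq Q(X)$, and $X\link{Q(Z)}Z$ is a drop. A drop places no condition on the following link, so prepending it gives an obstruction for $v$. Both cases contradict the choice of $v$.
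\end{proof}

\begin{lemma}[Obstructions and 3-reach]\label{lem:reach}
\leavevmode
\begin{enumerate}
\item If 3-reach holds, every obstruction is of kind \textup{(O1)} and consists of drops followed by at most one switch.
\item Suppose that 3-reach holds and that some forever correct agent of a run $r$ never has an unobstructed history. Then there are a quorum $Q$ and a set $J$ closed in $Q^r(\infty)\cap Q$ such that $B_a\start$ is false throughout $r$ for all $a\in J$.
\item If 3-reach fails, there is a scenario $X$, all of whose histories are $\langle\START\rangle$, such that some $\widehat X_a$ is obstructed.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The joint of any link $X\to Y$, of either type, is closed in $Q(X)\cap Q(Y)$. By 3-reach, consecutive joints intersect, so no link follows a switch. Since drops shrink the quorum, there are no infinite chains, and hence no wheels.

2. Let $Z$ be the limit scenario of $r$. By Lemmas~\ref{lem:limit} and~\ref{lem:root} and part~1, there is a switch $Z\link{J}Y$ with $Y$ quiet. For $a\in J$, every $r_a(t)$ is a prefix of $Y_a$. By Lemma~\ref{lem:real}.2, $B_a\start$ is false at $(r,t)$. Take $Q:=Q(Y)$.

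3. Let $J$ be closed in $Q\cap Q'$ and $J'$ closed in $Q\cap Q''$, with $J\cap J'=\emptyset$. Let $X$ assign $\langle\START\rangle$ to all of $Q'$. Let $Y$ assign $\langle\START\rangle$ to $J$ and empty histories to $Q\setminus J$. Let $W$ assign empty histories to $Q''$. Then $X\link{J}Y$ is a switch, and $Y[J]\link{J'}W$ is a switch that ends in a quiet scenario. The latter obstructs $\widehat X_a$ for every $a\in J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lifting}]
Assume 3-reach, and let $\EH\start$ hold at $(r,t)$. Then every forever correct agent believes $\start$ at some time. By Lemma~\ref{lem:reach}.2, every such agent has an unobstructed history from some time on. By Theorem~\ref{thm:main}, $\EH(\start\wedge\CH\start)$ holds at $(r,t)$. By~\eqref{eq:fix}, so does $\CH\start$.

If 3-reach fails, take $X$ and $a$ from Lemma~\ref{lem:reach}.3. By Lemma~\ref{lem:real}.1, some run $r$ has limit scenario $\widehat X$. Every forever correct agent observes $\START$ itself and so comes to believe $\start$. Hence $\EH\start$ holds at $(r,0)$. But all histories of $a$ in $r$ are obstructed. By Theorem~\ref{thm:main} and~\eqref{eq:fix}, $\CH\start$ fails at $(r,0)$.
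\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correctness}]
Clearly (b) implies (a).

Assume (c). By Theorem~\ref{thm:optimum}, only (C) has to be checked for $\OPT$. Suppose that some forever correct agent never fires in $r$. Lemma~\ref{lem:reach}.2 gives a set $J$ of agents that never believe $\start$. By adequacy, $J$ is the intersection of two quorums, so at most $2f$ agents lie outside it. Hence the premise of (C) never holds in $r$. This proves (b).

Assume that $P$ solves FRR. We first prove the following claim.
\begin{quote}
Let $X$ be a finite scenario such that at least $2f+1$ agents $a$ either lie outside $Q(X)$ or have $\START$ in $X_a$. Then no $\widehat X_a$ is obstructed.
\end{quote}
Take the run given by Lemma~\ref{lem:real}.1 for $X$ and $\widehat X$, and give every agent outside $Q(X)$ the history $\langle\START\rangle$ from time~1 on. The result $r$ is still a run. In $\pi_P(r)$, at least $2f+1$ agents eventually have histories containing $\START$, and such agents believe $\start$ under any protocol. By (C), all agents of $Q(X)$ fire in $\pi_P(r)$. By Theorem~\ref{thm:optimum}, every $\widehat X_a$ has an unobstructed prefix, which proves the claim.

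Since $n\ge2f+1$, the claim and Lemma~\ref{lem:reach}.3 show that 3-reach holds. If $n\le3f$, then $n\ge3$, and we can partition $\agents$ into three nonempty sets of size at most $f$. Their complements $Q,Q',Q''$ violate 3-reach, because $Q\cap Q'$ and $Q\cap Q''$ are disjoint and each is closed in itself. So $n\ge3f+1$.

Finally, suppose that deleting a set $D$ with $|D|\le2f$ leaves a graph that is not strongly connected. Then there are a set $J$ closed in $\agents\setminus D$ and an agent $u\notin D\cup J$. Since $n\ge\max(2,3f+1)\ge2f+2$, we can enlarge $D$ to exactly $2f$ agents while sparing $u$ and one agent of $J$. The set $J\setminus D$, which we rename $J$, is closed in the new complement. Split $D$ into sets $F,F'$ of size $f$.

Let $X$ be the scenario on $\agents\setminus F$ with history $\langle\START\rangle$ on $F'\cup\{u\}$ and empty histories elsewhere. Let $Y$ be the scenario on $\agents\setminus F'$ with empty histories. Then $X\link{J}Y$ is a switch, and $Y[J]$ is quiet. So $\widehat X_a$ is obstructed for $a\in J$, contradicting the claim. This proves (c).
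\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
We first show that $v$ is obstructed if and only if there are sets $Q,Q'$ of size $n-f$ and scenarios $X$ on $Q\cup\{i\}$, $Y$ on $Q$, and $W$ on $Q'$ such that
\begin{equation}\label{eq:normal}
v\pre X_i,\qquad X_a\pre Y_a\ \ (a\in Q),\qquad Y_a=W_a\ \ (a\in Q\cap Q'),\qquad W\text{ is quiet.}
\end{equation}
An obstruction has the form given in Lemma~\ref{lem:reach}.1. Let $X$ be its root, $Y$ the scenario after the drops, and $W$ its last scenario; these may coincide. By adequacy, $Y$ and $W$ agree on all of $Q(Y)\cap Q(W)$. Restricting the three scenarios to smaller quorums gives~\eqref{eq:normal}. Conversely, given~\eqref{eq:normal}, the switch $Y\link{Q\cap Q'}W$ obstructs $v$ if $i\in Q$. If $i\notin Q$, prepend the drop $X\link{Q}Y$.

Assume~\eqref{eq:normal}. By induction on the closure, every member of $\cl_\Lambda(\{v\})$ is a prefix of the respective history in $X$. Hence $\{v\}$ is $\Lambda$-coherent. The scenarios $Y$ and $W$ together assign a single history $h_a$ to each $a\in Q\cup Q'$, and every channel in $\Lambda'$ lies within one of them. So, again by induction, every member of $\cl_{\Lambda'}(T)$ is a prefix of the respective $h_a$. This gives the $\Lambda'$-coherence of $T$ and condition~2.

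Conversely, assume conditions 1 and 2. Let $X_a$ be the longest history of $a$ in $\cl_\Lambda(\{v\})$, and let $h_a$ be the longest one in $\cl_{\Lambda'}(T)$. Use the empty history if there is none. By coherence, $X$, $Y:=(h_a)_{a\in Q}$, and $W:=(h_a)_{a\in Q'}$ are scenarios. They satisfy~\eqref{eq:normal} by condition~2 and the definition of~$T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
1. By Lemma~\ref{lem:local}, it suffices to use the at most $(|\Sub(v)|+1)^n$ scenarios over $\Sub(v)$. Form a directed graph on the pairs $(X,D)$ of such a scenario and a set $D\subseteq\agents$. Every link $X\link{J}Y$ with $J\cap D=\emptyset$ gives an edge from $(X,D)$ to $(Y,J)$ if it is a switch, and to $(Y,\emptyset)$ if it is a drop. Chains with root $X$ are exactly the walks from $(X,\emptyset)$. Start from the roots that extend $v$. Then (O1) asks whether a quiet scenario is reachable, and (O2) asks whether a cycle is reachable.

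For (O3), take each reachable vertex $(X,D)$ as a candidate hub. Form a second graph on the triples $(Y,D',S)$ such that $X\link{S}Y$ is a switch and $S\cap D=\emptyset$. Its edges are the edges of the first graph between the first two components for which the third components satisfy~\eqref{eq:spokes}. A rim with spokes exists if and only if a cycle is reachable from some $(Y,\emptyset,S)$.

All these graphs have $|v|^{O(n)}$ vertices. Their vertices have descriptions of polynomial length, and their edges can be recognized in polynomial space. Graph search gives the time bound, and Savitch's theorem gives the space bound.

2. For fixed $Q$ and $Q'$, the closures in Theorem~\ref{thm:test} are subsets of $\Sub(v)$, and both conditions can be checked in polynomial time. The pair $(Q,Q')$ certifies that $v$ is obstructed.

3. We reduce from the NP-complete problem Vertex Cover. Given an undirected graph on a set $V$ and an integer $0\le k<|V|$, put $f:=|V|$ and $n:=3f+1$. Partition the agents into $V$, a set $S$ of size $f-k$, and a set $M$ of size $f+k+1$. Fix $i\in S$ and define histories as follows:
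\begin{itemize}
\item for $u\in V$, the history $x_u$ receives a string from each neighbor of $u$ in the given graph;
\item for $m\in M$, the history $x_m$ receives the report $x_u$ from each $u\in V$;
\item for $s\in S\setminus\{i\}$, we put $x_s:=\langle\START\rangle$;
\item $v=x_i$ consists of $\START$, a string from each $u\in V$, and the report $x_a$ from each $a\in(S\cup M)\setminus\{i\}$.
\end{itemize}
The construction has polynomial size. The family $X^*:=(x_a)_{a\in S\cup M}$ is a scenario, so $v$ occurs at a correct agent by Lemma~\ref{lem:real}.1. We show that $v$ is obstructed if and only if there is a vertex cover of size at most $k$.

If $D$ is such a cover, then $W:=(x_a)_{a\in M\cup(V\setminus D)}$ omits $|S|+|D|\le f$ agents and is a quiet scenario. The switch $X^*\link{M}W$ obstructs $v$.

Conversely, take $X,Y,W$ as in~\eqref{eq:normal}. The strings in $v$ force $Q=S\cup M$, and the reports in $v$ force $x_a\pre Y_a$ for all $a\in Q$. Since $W$ is quiet and agrees with $Y$ on $Q\cap Q'$, the set $Q'$ omits all of $S$. Since $|M|>f$, it contains some $m\in M$. From $x_m\pre W_m$ we get $x_u\pre W_u$ for all $u\in V\cap Q'$. Because of the strings in these histories, no two vertices of $V\cap Q'$ are adjacent. So $V\setminus Q'$ is a vertex cover, and its size is at most $f-|S|=k$.
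\end{proof}

\end{document}
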